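# The Hardest Bandwidth for Far-Field Compression in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian kernel block that March and Biros use to test far-field compression. Of $N$ standard normal points in $d$ dimensions, the $n$ closest to the origin are the sources and the rest are the targets. The block compresses well at very small and very large bandwidths. We ask how hard it can be to compress in between, and we answer this for $n=N^{a+o(1)}$, $0<a<1$, and $d/\log N\to\infty$.

The maximum over all bandwidths of the $\epsilon$-rank stays bounded in probability. For $0.335\le a<\sqrt3/2$, it converges in law to one plus a geometric variable of mean $\epsilon^{-(2+2/\sqrt3)}$. Boundedness fails when $d$ is proportional to $\log N$.

Interpolative decompositions do not attain this rank. For the same values of $a$, the smallest accurate skeleton at the worst bandwidth has $(Nn)^{1-\sqrt3/2+o(1)}$ points. A single fictitious source reduces it to a bounded size.

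## 1. Introduction

Given sources $x_1,\dots,x_n$ and targets $y_1,\dots,y_m$ in $\mathbb R^d$, Gaussian kernel summation multiplies a vector by the matrix

$$K_{ij}=\exp\left(-\|y_i-x_j\|^2/2h^2\right).$$

Treecodes accelerate this product by replacing blocks of the interaction matrix with low-rank *outgoing representations*. Algebraic treecodes build these from a subset of the sources, called the *skeleton* [5, 13].

March and Biros [12] studied whether this is feasible in high dimensions. For normally distributed data, they found a range of intermediate bandwidths $h$ in which the numerical rank is large, and they measured its width. Since $h$ is usually found by a search, a method should work throughout that range.

We ask about the height of the peak. How large can the numerical rank be when the bandwidth is chosen adversarially after the data are seen? Can a skeleton of comparable size be found?

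### 1.1. Contributions

- We show that the peak numerical rank is bounded in probability when $d/\log N\to\infty$. We find its dependence on the tolerance, and its exact limit law for a range of block shapes that includes the one in [12].
- We identify three bandwidth regimes, their boundaries, and the limit law of the rank in each.
- We show that in the first regime the numerical rank is one, while the smallest skeleton has $\exp((1+o(1))d/h^4)$ points. The lower bound holds for every choice of columns and coefficients.
- We show that one fictitious source removes this gap, and that the condition on $d$ cannot be weakened to $d\ge C\log N$ for any constant $C$.

### 1.2. Limitations

First, we treat one data distribution, with error measured in the relative spectral norm as in [12]. This norm does not control the relative error at each target.

Second, the tolerance is fixed as $N$ grows, and we give no rates of convergence. For $d$ proportional to $\log N$ we prove only a lower bound.

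### 1.3. Related work

**Numerical rank in high dimensions.** Wang, Li, and Darve [17] bound the rank polynomially in $d$ when the diameter of the data is a fixed multiple of $h$. They also show that concentration of distances drives it to one. In our scaling, this means that $h^2$ is at least of order $d$; El Karoui's linearization [7] concerns the same scale. The peak occurs at the much smaller scale $h^2\asymp\sqrt{d/\log N}$, where the entries of $K$ differ by powers of $N$.

**Attention matrices.** Hayase and Karakida [9] and Jerschow [11] determine the bulk and the edge of the spectrum of row-normalized exponential kernels with fixed logit variance. This corresponds to $h^2\asymp\sqrt d$. In our problem the variance is of order $\log N$.

**Random energy models.** The closest work in spirit is by Biroli and Mézard [3]. They relate a single high-dimensional kernel sum to Derrida's model [6] and show that a few terms dominate it at small bandwidths. We use the same counting principle for the singular values and column spaces of a whole block. Huang and Hanin [10] use the model for the top singular value of a different ensemble. That isolated large entries produce Poisson extreme eigenvalues is due to Soshnikov [15].

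**Column selection.** Constructed matrices show that columns can be much worse than singular vectors in the spectral norm [4]. Their columns are a common vector plus orthogonal perturbations. We show that this obstruction arises in a typical kernel block, and we find its exact exponent. Our upper bound uses length-based sampling, in the manner of Maurey's empirical method and of [8]. Lemma 5.3 adapts the sampling argument of Rudelson and Vershynin [14].

### 1.4. Organization

Section 2 defines the problem and describes our approach. Section 3 states the results, and Section 4 concludes. All proofs are in the appendix (Section 5).

## 2. Overview of outgoing representations

Draw $N$ independent points from $\mathcal N(0,I_d)$. The $n$ points of smallest norm are the sources, and the other $m=N-n$ are the targets. This is the experiment of [12] with separation parameter one. Throughout,

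$$L=\log N,\qquad n=N^{a+o(1)},$$

and $a,\epsilon\in(0,1)$ are fixed. Except in Theorem 3.4, we assume $d/L\to\infty$. Matrix norms are spectral, "w.h.p." means with probability tending to one, and $\Rightarrow$ denotes convergence in law.

### 2.1. Types of outgoing representations

**Definition 2.1. Numerical rank.** The rank $r_\epsilon(h)$ is the least $r$ with $\sigma_{r+1}(K)<\epsilon\,\sigma_1(K)$. The *peak rank* is $R_\epsilon=\max_{h>0}r_\epsilon(h)$.

**Definition 2.2. Skeleton size.** The size $k_\epsilon(h)$ is the least cardinality of a set $J$ of columns such that $\|K-K_JP\|<\epsilon\|K\|$ for some matrix $P$.

Clearly $k_\epsilon\ge r_\epsilon$. Every interpolative decomposition of accuracy $\epsilon$ has at least $k_\epsilon$ columns, whichever rows were sampled to compute it.

**Definition 2.3. Augmented skeleton size.** The size $k'_\epsilon(h)$ is defined in the same way, with one free column appended to $K_J$. This column is the potential of a uniformly charged sphere, of any radius, centered at the origin.

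The extra column is an equivalent source in the sense of [18]. At radius zero it is the monopole of Barnes and Hut [2].

### 2.2. Our approach

We measure the bandwidth by $b$, and we introduce three constants:

$$b=\frac1{h^2}\sqrt{\frac dL},\qquad s=\sqrt{1-a},\qquad \gamma=\sqrt{\frac{1+a}3},\qquad M=s+3\gamma .$$

Large $b$ means a narrow kernel. We multiply $K$ by $e^{d/h^2}$, which changes none of the ranks or sizes above. We then show that, for all bandwidths at once,

$$K=A+Q+H+o(\|K\|).$$

| Term | Origin | Structure | Exponent of its norm, base $N$ |
|---|---|---|---|
| $A$ | radial average of the kernel | rank one | $F_A(b)=b^2+sb+\frac{1+a}2$ |
| $Q$ | sources closest to the origin | nearly orthogonal columns | $F_Q(b)=b^2+b+bu_b+\frac{1-u_b^2}2$ |
| $H$ | closest source–target pairs | at most one entry per row and column | $Mb$ |

Here $u_b=\min(b,s)$. The terms $A$ and $Q$ are needed only on a bounded interval of $b$. The singular values of $Q$ and $H$ decay like a power of their index, and this keeps the rank bounded.

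The exponent $F_A$ is the largest at $b=0$. It first meets $Mb$ and $F_Q$, respectively, at

$$b_H=\frac{3-\sqrt3}{2}\,\gamma,\qquad b_Q=\begin{cases}\sqrt{2-2s}-(1-s),&a\le3/4,\\ 1/2,&a\ge3/4.\end{cases}$$

Let $b_\star=\min(b_H,b_Q)$. If $b_H\le b_Q$, let $b_{\star\star}=b_\star$. Otherwise, let $b_{\star\star}>b_\star$ be the first root of $F_Q(b)=Mb$. The inequality $b_H<b_Q$ holds exactly when $a_1<a<\sqrt3/2$, where $a_1=0.334\ldots$

## 3. Theoretical results

Let $\mathrm{Geo}(p)$ denote a variable with $\mathbb P\{\mathrm{Geo}(p)>k\}=(1-p)^k$ for $k=0,1,\dots$

**Three bandwidth regimes.** We begin with $b$ fixed.

**Theorem 3.1.**

1. *If $0<b<b_\star$, then w.h.p.*
$$r_\epsilon=1,\qquad k_\epsilon=N^{b^2+o(1)}=\exp\left((1+o(1))\,d/h^4\right).$$
*For fixed $\tau>0$, w.h.p. every $J$ with $|J|\le N^{b^2-\tau}$ and every $P$ satisfy $\|K-K_JP\|\ge(1-o(1))\|K\|$.*
2. *If $b_\star<b<b_{\star\star}$, then $r_\epsilon\Rightarrow\mathrm{Geo}(\epsilon^{2/b})$, and w.h.p. $k_\epsilon=r_\epsilon$.*
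3. *If $b>b_{\star\star}$, then $r_\epsilon\Rightarrow\mathrm{Geo}(\epsilon^{2\gamma/b})$, and w.h.p. $k_\epsilon=r_\epsilon$.*

In the first regime, a skeleton below the threshold does asymptotically no better than the zero matrix. A typical column is almost orthogonal to the leading singular vector, which appears only when many columns are averaged. In the third regime, a bounded number of nearest targets carry the matrix. This agrees with the success of nearest-neighbor sampling at small bandwidths in [12].

**The hardest bandwidth.** We now maximize over $h$.

**Theorem 3.2.** *For every $a\in(0,1)$ and integer $k\ge0$,*
$$\limsup_{N\to\infty}\mathbb P\{R_\epsilon>2k+1\}\le2\left(1-(\epsilon/2)^{2/b_\star}\right)^k .$$
*If $b_H<b_Q$, then*
$$R_\epsilon\Rightarrow1+\mathrm{Geo}\left(\epsilon^{\,2+2/\sqrt3}\right).$$
*If $b_Q<b_H$, then $\liminf\mathbb P\{R_\epsilon>k\}\ge(1-\epsilon^{2/b_Q})^k$.*

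Thus the peak rank has order $\epsilon^{-3.154\ldots}$ for all $a\in(a_1,\sqrt3/2)$. It has order $\epsilon^{-4}$ for $a>\sqrt3/2$, and order $\epsilon^{-2/b_Q}$ for $a<a_1$.

**Theorem 3.3.** *W.h.p., $\max_hk_\epsilon(h)=N^{b_\star^2+o(1)}$. When $b_H\le b_Q$, this equals $(Nn)^{1-\sqrt3/2+o(1)}$.*

*In contrast, $\max_hk'_\epsilon(h)$ is bounded in probability. If $d/L^2\to\infty$, this remains true when the sphere is replaced by a point source at the origin.*

**The condition on the dimension.** When $d\asymp L$, the dipole terms are not negligible.

**Theorem 3.4.** *If $d/L$ tends to a positive constant, then there is a fixed $\epsilon>0$ such that $R_\epsilon\ge d$ w.h.p.*

**Comparison with experiments.** The values $N=10^5$ and $n=500$ in [12] give $a\approx0.54$. For this shape, $b_\star$ corresponds to

$$h_\star=\left(\frac{(4+2\sqrt3)\,d}{\log(Nn)}\right)^{1/4}.$$

For $d=16,32,64$, this is about $3.2$, $2.9$, and $2.8$ times the reference bandwidth of [12]. The difficult ranges reported there are about $(0.7,3.9)$, $(0.9,4.0)$, and $(1.2,4.2)$. This is only a consistency check. At $\epsilon=10^{-2}$ the limiting peak rank far exceeds $500$, so blocks of that size cannot show it.

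## 4. Conclusion

For normal data with $d\gg\log N$, the far-field block has bounded numerical rank at every bandwidth. The difficulty for an algebraic method is that small sets of columns miss the leading singular vector, and better row sampling cannot repair this. A skeleton combined with one equivalent source has bounded size at every bandwidth. We leave open the order of the peak rank when $d=O(\log N)$, and the behavior for anisotropic data.

## 5. Appendix

### 5.1. Results from the literature

We first state two probabilistic tools.

**Theorem 5.1** (Matrix Chernoff bound; [16, Theorem 7.2.1]). *Let $\xi_i$ be independent random vectors with $\|\xi_i\|\le\beta$. Suppose $\sum\mathbb E\,\xi_i\xi_i^T\preceq\Sigma$ and $\|\Sigma\|\ge\beta^2$. Then*
$$\mathbb P\Big\{\Big\|\sum\xi_i\xi_i^T\Big\|\ge e^2\|\Sigma\|\Big\}\le2\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\,e^{-e^2\|\Sigma\|/\beta^2}.$$

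For at most $N$ vectors, take $\Sigma$ to be the expectation plus $\beta^2L$ times a rank-one projector. With probability at least $1-N^{-2}$,

$$\Big\|\sum\xi_i\xi_i^T\Big\|\le e^2\Big(\Big\|\sum\mathbb E\,\xi_i\xi_i^T\Big\|+\beta^2L\Big).\tag{1}$$

The dimension does not appear, so (1) extends to separable Hilbert spaces by increasing finite-rank projections.

**Theorem 5.2** (Poisson approximation [1]). *Suppose each event $E_i$ in a finite family is independent of the collection of events outside a neighborhood $\mathcal B_i\ni i$. Then the total variation distance between their indicators and independent Poisson variables with the same means is at most a constant times*
$$\sum_i\sum_{j\in\mathcal B_i}\mathbb P(E_i)\mathbb P(E_j)+\sum_i\sum_{j\in\mathcal B_i\setminus\{i\}}\mathbb P(E_i\cap E_j).$$

We use Theorem 5.1 through the following lemma.

**Lemma 5.3.** *Let $y_i\sim\mu$ $(i\le m)$ and $x_j\sim\nu$ $(j\le n)$ be independent, with $m,n\le N$. Let $T_f:L^2(n\nu)\to L^2(m\mu)$ be the integral operator with kernel $f$. Suppose that $f^2$, $m\int f^2d\mu$, and $n\int f^2d\nu$ are everywhere at most $\beta^2$. Then, with probability $1-O(1/N)$,*
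$$\|(f(y_i,x_j))\|=O(\|T_f\|+\beta L).$$

*Proof.* Apply (1) to the vectors $f(\cdot,x_j)\in L^2(m\mu)$. Their Gram matrix has norm $O(\|T_f\|^2+\beta^2L)$. By the scalar case of (1), conditionally on each $y_i$, all rows have length at most $C\beta\sqrt L$ with probability $1-O(1/N)$, for an absolute constant $C$.

Now condition on the $x_j$ and replace longer rows by zero. The rows are independent, and the sum of their second moment matrices is dominated by that Gram matrix. A second application of (1) finishes the proof. ∎

We also need classical facts about Bessel functions [19]. By the Funk–Hecke formula, the kernel $e^{r\theta\cdot\theta'}$ on the unit sphere with uniform probability measure acts on harmonics of degree $\ell$ by
$$\lambda_\ell(r)=\Gamma(d/2)(2/r)^{d/2-1}I_{d/2-1+\ell}(r).$$
These numbers are positive and decrease in $\ell$, and $\lambda_0=\lambda_2+(d/r)\lambda_1$. Hence

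$$\frac r{d+r}\le\frac{\lambda_1(r)}{\lambda_0(r)}\le\frac rd.\tag{2}$$

Also, $\lambda_0(r)=\prod_k(1+r^2/j_k^2)$, where the $j_k$ are the positive zeros of $J_{d/2-1}$. Rayleigh's sums are $\sum j_k^{-2}=1/(2d)$ and $\sum j_k^{-4}=1/(2d^2(d+2))$. So $\psi(w)=\log\lambda_0(\sqrt w)$ satisfies

$$0\le\psi'(w)\le\psi'(0)=\frac1{2d},\qquad|\psi''(w)|\le d^{-3}\qquad(w\ge0).\tag{3}$$

### 5.2. Coordinates and exponents

**Scores.** Let $t=h^{-2}$ and $\omega(x)=(d-\|x\|^2)/(2\sqrt{dL})$. For a target $y$ and a source $x$, put

$$u=\omega(y),\qquad v=\omega(x),\qquad g=\frac{x\cdot y}{\sqrt{dL}},\qquad z=u+v+g .$$

We call $z$ the *score* of the pair. After multiplication by $e^{td}$, we have $K_{ij}=N^{bz_{ij}}$.

Since $L/d\to0$, Stirling's formula shows that $\omega$ of a normal point has density $N^{-\omega^2+o(1)}$, with logarithmic derivative $-(2\omega+o(1))L$, uniformly on compact sets. Together with the chi-square tail bound, this gives the following w.h.p., for some $\eta_N\to0$:

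- all $N$ points have $|\omega|\le1+\eta_N$, and the largest value of $\omega$ tends to one;
- the $(n+1)$st largest value $s_N$ is within $\eta_N$ of $s$.

We condition on the bound $|\omega|\le1+\eta_N$ and on such a value $s_N$. All estimates are uniform in $s_N$. The sources, in random order, are then independent with law $\nu$, the normal law restricted to $s_N<\omega\le1+\eta_N$. One *boundary target* is uniform on the sphere $\omega=s_N$. The other targets are independent with law $\mu$, the normal law restricted to $-1-\eta_N\le\omega<s_N$.

Under $m\mu$ and $n\nu$, the densities of $u$ and $v$ on their supports are $N^{1-u^2+o(1)}$ and $N^{1-v^2+o(1)}$.

Write $p=\|y\|^2$ and $q=\|x\|^2$, both $(1+o(1))d$. Given one point and the norm of the other, $g$ has density proportional to $(1-g^2dL/(pq))_+^{(d-3)/2}$. On compact sets the density is $N^{-g^2/2+o(1)}$, with logarithmic derivative $-(g+o(1))L$. Everywhere it is at most $N^{-(1-o(1))g^2/2+o(1)}$. In particular, w.h.p. all inner products of distinct data points are at most $3\sqrt{dL}$ in absolute value.

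We can therefore evaluate expected sums over pairs by Laplace's method. The density of $\zeta=(u,v,g)$ has exponent $2-I(\zeta)$, where

$$I(\zeta)=u^2+v^2+g^2/2,\qquad \zeta\in D=[-1,s]\times[s,1]\times\mathbb R .$$

The function $2\gamma z-I$ is maximized on $D$ at $\zeta^*=(\min(\gamma,s),\max(\gamma,s),2\gamma)$, where $I=2$ and $z=M$. Strong concavity gives

$$2-I(\zeta)\le2\gamma(M-z)-\tfrac12\|\zeta-\zeta^*\|^2\qquad(\zeta\in D).\tag{4}$$

**Second moments.** For $0\le b<1$, let $v_b=\max(b,s)$ and

$$U=\max_{-1\le u\le s}\Big(bu+\frac{1-u^2}2\Big),\qquad V=\max_{s\le v\le1}\Big(bv+\frac{1-v^2}2\Big).$$

The unique maximizers are $u_b$ and $v_b$. We have $U\ge bs+a/2$, $V>b$, $F_A=U+V+b^2/2$, and $F_Q=b+U+b^2$. Laplace's method gives

$$m\int N^{2bz}d\mu=N^{2(bv+U+b^2)+o(1)},\qquad n\int N^{2bz}d\nu=N^{2(bu+V+b^2)+o(1)}.\tag{5}$$

These are at most $N^{2F_Q+o(1)}$ and $N^{2W+o(1)}$, respectively, where $W=bs+V+b^2$.

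**Comparing the exponents.** Let $\hat b\in[1/\sqrt3,1/\sqrt2)$ solve $u_b^2+2b^2=1$. The following hold on $[0,\hat b]$.

- The difference $F_A-Mb=b^2-3\gamma b+3\gamma^2/2$ changes sign only at $b_H<1/\sqrt3$.
- The difference $F_A-F_Q=V-b-b^2/2$ decreases strictly and vanishes at $b_Q\le1/2$.
- The derivative $F_Q'=1+u_b+2b$ is the score of $(u_b,1,2b)\in D$. This point has $I\le2$ and differs from $\zeta^*$, so $F_Q'<M$ by (4). Hence $F_Q-Mb$ decreases strictly. It is negative at $\hat b$, because $F_Q(\hat b)=\hat bF_Q'(\hat b)$.
- We have $W<\max(F_A,F_Q)$. Indeed, $F_Q-W=(s-b)^2/2+b(1-s)>0$ for $b\le s$, and $F_A-W=(a-b^2)/2>0$ for $b\ge s$.

It follows that $\Lambda=\max(F_A,F_Q,Mb)$ is attained only by $F_A$ on $[0,b_\star)$, only by $F_Q$ on $(b_\star,b_{\star\star})$, and only by $Mb$ on the nonempty interval $(b_{\star\star},\hat b]$. If $b_H<b_Q$, then $F_Q<\Lambda$ on all of $[0,\hat b]$.

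Note that $b_H^2=(1+a)(1-\sqrt3/2)$. For $a\ge3/4$, the condition $b_H<b_Q$ therefore reads $a<\sqrt3/2$. For $a\le3/4$, put $w=\sqrt{2-2s}\in(0,1]$. Then
$$b_Q^2-b_H^2=(w-w^2/2)^2-(1-\sqrt3/2)(1+w^2-w^4/4).$$
This quartic is negative at $0$, is positive at $1$, and has one critical point in between. Its only root there is $w=0.607\ldots$, which gives $a_1$.

We now fix $b_0=b_\star/2$ and $b_1\in(b_{\star\star},\hat b)$. Let $\kappa=Mb_1-\max(F_A(b_1),F_Q(b_1))>0$.

### 5.3. The continuous kernel

Let $T:L^2(n\nu)\to L^2(m\mu)$ have kernel $N^{bz}$.

**Lemma 5.4.** *Uniformly for $b\le b_1$, there are radial functions $\phi(y)=N^{bu+o(1)}$ and $\chi(x)=N^{bv+b^2/2+o(1)}$ with*
$$\|T-\phi\otimes\chi\|=o(\|\phi\|\,\|\chi\|).$$
*The function $\phi$ is the potential of a uniformly charged sphere. If $d/L^2\to\infty$, we may take $\phi=N^{bu}$, the potential of a source at the origin.*

*Proof.* Here $t=b\sqrt{L/d}\to0$. Spherical harmonics split $T$ into an orthogonal sum of copies of radial operators $T_\ell$, with kernels $N^{b(u+v)}\lambda_\ell(t\sqrt{pq})$. By (2) and positivity, $\|T_\ell\|\le2t\|T_0\|$ for $\ell\ge1$. It remains to approximate $T_0$.

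Put $\Phi(w)=\lambda_0(t\sqrt w)$. By (3), $\Phi(pq)=N^{b^2/2+o(1)}$, and all second partial derivatives of $\log\Phi(pq)$ are $O(t^2/d)$. Normalize the squared kernel of $T_0$, times $d\mu\,d\nu$, to a probability measure $\pi$. On a rectangle in the $(p,q)$ plane, its density is proportional to

$$(pq)^{d/2-1}e^{-(1/2+t)(p+q)}\Phi(pq)^2 .$$

The Hessian of minus its logarithm has eigenvalues at least $1/(3d)$ for large $N$. By Gaussian concentration for uniformly log-concave measures, $(p-p_0,q-q_0)/\sqrt d$ is uniformly sub-Gaussian, where $(p_0,q_0)$ is the mean of $\pi$. Define

$$\phi=N^{bu}\,\frac{\Phi(pq_0)}{\Phi(p_0q_0)},\qquad\chi=N^{bv}\,\Phi(p_0q).$$

The ratio of $\phi\chi$ to the kernel of $T_0$ is $\exp(O(t^2|p-p_0||q-q_0|/d))$. This tends to one in $L^2(\pi)$. So $\phi\otimes\chi$ approximates $T_0$ with relative Hilbert–Schmidt error $o(1)$, which proves the estimate. Up to a constant, $\phi$ is the average of the kernel over sources of norm $\sqrt{q_0}$.

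For the last claim, take $\phi=N^{bu}$ and $\chi=N^{bv}\Phi(p_0q_0)$. The ratio is now $\exp(O(t^2(|p-p_0|+|q-q_0|)))$, and $t^2\sqrt d=O(L/\sqrt d)\to0$. ∎

### 5.4. Decomposition of the matrix

Fix $\delta>0$, sufficiently small in terms of $a$ and $b_1$. Call a pair *heavy* if $z>M-\delta$, and a source *inner* if $v>1-\delta$. Let $H$ keep the heavy entries of $K$, and let $B$ keep the entries that are neither heavy nor in an inner column. Let $Q$ keep the inner columns when $b_0\le b\le b_1$, and set $Q=0$ otherwise.

Write $v_{(k)}$ and $z_{(k)}$ for the $k$th largest values of $v$ and $z$, and put
$$X_k=N^{v_{(k)}-v_{(1)}},\qquad Y_k=N^{z_{(k)}-z_{(1)}}.$$
These variables do not depend on $b$.

**Theorem 5.5.** *W.h.p., uniformly over $b>0$, we have $\|K-A-Q-H\|=o(\|K\|)$, where the following hold.*

1. *For $b>b_1$, $A=0$. For $b\le b_1$, $A=\|A\|\hat\phi\hat\chi^T$, $\|A\|=N^{F_A+o(1)}$, and $\|A-B\|=o(\|K\|)$. The unit vectors $\hat\phi,\hat\chi$ are proportional to the samples of functions as in Lemma 5.4, up to entrywise factors $1+o(1)$. Their entries are at most $N^{-2\delta}$.*
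2. *For $b_0\le b\le b_1$, $\|Q\|=N^{F_Q+o(1)}$. The normalized inner columns have Gram matrix $I+o(1)$. For fixed $k$, the $k$th longest has length $(X_k^b+o(1))\|Q\|$.*
3. *The matrix $H$ has at most $N^{2\delta}$ nonzero entries, in distinct rows and columns. For fixed $k$, $\sigma_k(H)=Y_k^b\|H\|$, and $\|H\|=N^{b(M+o(1))}$.*

*Moreover, for fixed $k\ge1$ and $x\in(0,1)$,*
$$\mathbb P\{X_k\ge x\}\to(1-x^2)^{k-1},\qquad\mathbb P\{Y_k\ge x\}\to(1-x^{2\gamma})^{k-1}.\tag{6}$$

*Proof.* We first take $b$ on a grid of mesh at most $L^{-2}$ in $[0,b_1]$, containing $b_0$ and $b_1$. Each estimate that depends on $b$ fails with probability at most a negative power of $N$, so a union bound covers the grid.

**Heavy pairs.** On a heavy pair, $N^{bz}\le N^{b(M-\delta)}N^{2b_1(z-M+\delta)}$. Applying (5) at $b_1$ gives, for small $\delta$,

$$m\int_{\rm heavy}N^{bz}d\mu\le N^{b(M-\delta)-\kappa},\qquad n\int_{\rm heavy}N^{bz}d\nu\le N^{b(M-\delta)-\kappa}.\tag{7}$$

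At $b=0$, this says that any given point has at most $N^{-\kappa}$ heavy partners in expectation.

By (4), the expected number of heavy pairs is at most $N^{2\gamma\delta+o(1)}$. The expected number of inner sources is $N^{2\delta-\delta^2+o(1)}$. Both counts are therefore at most $N^{2\delta}$ w.h.p. Since $2\delta<\kappa$, w.h.p. no two heavy pairs share a point, and none contains an inner source or the boundary target.

**Extreme values.** Choose $z_N$ so that the expected number of scores above $z_N$ is one, omitting the boundary target. By (4), and because $I<2$ at $\zeta^*-(0,0,\eta)$ for small $\eta>0$, we have $z_N\to M$.

Fix $r\in\mathbb R$ and consider the scores above $z_N+r/L$. By (4), pairs outside any fixed neighborhood of $\zeta^*$ contribute $o(1)$ to their expected number. Within distance $\eta$ of $\zeta^*$, shifting $g$ by $r/L$ multiplies the density by $e^{-(2\gamma+O(\eta))r}$. The expected number therefore tends to $e^{-2\gamma r}$.

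Apply Theorem 5.2, taking as neighbors the pairs that share a point. The two sums are $O(1/m+1/n)$ and $O(N^{-\kappa})$. The same holds when the events are subdivided by finitely many score intervals. So the points $L(z_{ij}-z_N)$ converge to a Poisson process with mean $e^{-2\gamma r}$ on $(r,\infty)$.

Hence $z_{(1)}\to M$ and $Y_k\Rightarrow(\Gamma_1/\Gamma_k)^{1/(2\gamma)}$, where the $\Gamma_k$ are the arrival times of a unit Poisson process. Before conditioning, the values of $\omega$ are independent, with logarithmic density derivative $-(2+o(1))L$ at their maximum. The same argument gives $X_k\Rightarrow(\Gamma_1/\Gamma_k)^{1/2}$. Since $\mathbb P\{\Gamma_1/\Gamma_k\ge x\}=(1-x)^{k-1}$, this proves (6) and part 3.

**The boundary row.** The functions $W$, $F_Q-\delta b$, and $b(M-\delta)$ are continuous and strictly below $\Lambda$ on $[0,b_1]$. So there is $c>0$ with

$$\max\{W,\ F_Q-\delta b,\ b(M-\delta)\}\le\Lambda-2c .\tag{8}$$

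By (5) and Markov's inequality, the boundary row has length at most $N^{\Lambda-c}$. We omit it in the next two steps. We then show that $\|K\|\ge N^{\Lambda-o(1)}$, so the row is negligible. Its entry in an inner column has second moment $N^{2(bv+bs+b^2)+o(1)}$, a fraction at most $N^{-a+o(1)}$ of (5). Thus restoring the row also preserves part 2.

**The rank-one term.** Let $A_{ij}=\phi(y_i)\chi(x_j)$. By Laplace's method, $\|\phi\|=N^{U+o(1)}$ and $\|\chi\|=N^{V+b^2/2+o(1)}$. Since $U>bs$ and $V>b$, both $\sup\phi/\|\phi\|$ and $\sup\chi/\|\chi\|$ are at most $N^{-c_1}$, for some $c_1>0$ independent of $\delta$.

By Chebyshev's inequality, the sampled vectors have lengths $(1+o(1))\|\phi\|$ and $(1+o(1))\|\chi\|$. This gives the stated norm of $A$ and the bounds on $\hat\phi$ and $\hat\chi$.

The matrix $B-A$ samples the kernel
$$f=N^{bz}\mathbf 1\{z\le M-\delta,\ v\le1-\delta\}-\phi\chi .$$
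Because $v_b<1-\delta$, the inner sources carry a fraction $o(1)$ of $\|\chi\|^2$. By (7) and the Schur test, the heavy part of $T$ has norm at most $N^{b(M-\delta)}$. Lemma 5.4 now gives
$$\|T_f\|\le o(\|A\|)+N^{b(M-\delta)}.$$

By (5), Lemma 5.3 applies with
$$\beta=N^{o(1)}\left(N^W+N^{F_Q-\delta b}+N^{b(M-\delta)}+N^{F_A-c_1}\right).$$
Using (8), we obtain

$$\|B-A\|\le o(\|A\|)+N^{\Lambda-c}.\tag{9}$$

**Inner columns.** For $b<b_0$, (5) and Markov's inequality bound the Frobenius norm of the inner columns by $N^{F_Q+2\delta}$. For small $\delta$, this is smaller than $N^{F_A}$ by a power of $N$.

Let $b_0\le b\le b_1$, and condition on the sources. The expected squared length of a column is, up to a factor $1+o(1)$,
$$\rho(v)^2=m\int N^{2b(u+v)}\Phi(4pq)\,d\mu .$$
By (3), $\frac d{dv}\log\rho=(b+o(1))L$.

Consider the targets for which $(u,g)$ is within $\eta_0$ of $(u_b,2b)$. The remaining targets contribute a fraction at most $N^{-\eta_0^2/2+o(1)}$ of $\rho^2$. Each of the targets considered contributes at most
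$$N^{-(1-u_b^2-2b^2)+4\eta_0+o(1)}\rho^2 .$$
Since $b_1<\hat b$, we can fix $\eta_0$ so that this exponent is uniformly negative. Apply Markov's inequality to the remaining targets and Chebyshev's inequality to those considered. The column then has length $(1+o(1))\rho(v)$, except with probability $N^{-c_2}$, where $c_2>0$ is independent of $\delta$. For small $\delta$, this holds for all inner columns at once.

Distinct sources have inner product $o(d)$. Hence (3) gives, for $j\ne k$ and bounded $\alpha,\alpha'$,

$$\mathbb E\left[N^{\alpha g_{ij}+\alpha'g_{ik}}\ \middle|\ \|y_i\|,x_j,x_k\right]=N^{(\alpha^2+\alpha'^2)/2+o(1)}.\tag{10}$$

So the nonnegative inner product of columns $j$ and $k$ has expectation $N^{-b^2+o(1)}\rho(v_j)\rho(v_k)$. There are at most $N^{4\delta}$ pairs of inner columns, and $4\delta<b_0^2$. By Markov's inequality, the off-diagonal entries of the normalized Gram matrix sum to $o(1)$. Part 2 follows from $v_{(1)}\to1$, from (5), and from the formula for $(\log\rho)'$.

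**All bandwidths.** Since $K$ is nonnegative, $\|K\|\ge\max(\|B\|,\|Q\|,\|H\|)$. With (9), this gives $\|K\|\ge N^{\Lambda-o(1)}$ and then $\|A\|\le(1+o(1))\|K\|$. This proves the theorem on the grid.

All scores are bounded w.h.p. Changing $b$ by $L^{-2}$ therefore multiplies every entry by $1+O(1/L)$. By (3), the same is true of $\phi$ and $\chi$ with $p_0,q_0$ held fixed. The estimates thus extend to $[0,b_1]$, with $A$ taken from the nearest grid point.

At $b_1$ we have $\|K-H\|=o(\|H\|)$. Passing to $b>b_1$ multiplies $\|H\|$ by $N^{(b-b_1)z_{(1)}}$, and it multiplies each entry of the nonnegative matrix $K-H$ by at most this factor. So $\|K-H\|=o(\|H\|)$ uniformly for $b\ge b_1$. ∎

### 5.5. Proof of Theorem 3.1

By Theorem 5.5 and Section 5.2, $K$ equals $A$, $Q$, or $H$ in the three respective regimes, up to $o(\|K\|)$. The claims about $r_\epsilon$ follow from Weyl's inequality and (6). In the last two regimes, keeping the $k$ leading columns gives error $\sigma_{k+1}(K)+o(\|K\|)$. The limit laws in (6) have no atoms in $(0,1)$, so $k_\epsilon=r_\epsilon$ w.h.p. It remains to bound $k_\epsilon$ in the first regime.

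**Upper bound.** Let $b\le b_1$, write $K_j$ for column $j$, and put $Z=\sum_j\hat\chi_j\|K_j\|$. By (5), $\mathbb E(\|K_j\|\mid x_j)\le N^{bv_j+U+b^2+o(1)}$. This includes the boundary row, since $bs\le U$. Therefore
$$\mathbb E\sum_j\frac{\chi(x_j)}{\|\chi\|}\|K_j\|\le N^{V+U+b^2+o(1)}=N^{F_A+b^2/2+o(1)}.$$

Fix $\eta>0$. Markov's inequality on the grid shows that w.h.p. $Z\le N^{F_A+b^2/2+\eta}$ for all $b\le b_1$.

Draw $\ell$ columns independently with probabilities $\hat\chi_j\|K_j\|/Z$, and average the vectors $ZK_j/\|K_j\|$. The mean is $K\hat\chi$, and the mean squared error is at most $Z^2/\ell$. So, for every $b\le b_1$, there is a vector $w$ in the span of $\lceil N^{b^2+3\eta}\rceil$ columns with

$$\|K\hat\chi-w\|=o(\|K\|).\tag{11}$$

For fixed $b<b_\star$, it follows that $\|K-w\hat\chi^T\|=o(\|K\|)$.

**Lower bound.** Large entries can make some columns far from orthogonal. We handle this by deleting a set of rows that depends on the skeleton.

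Fix $0<b<b_\star$ and $0<\tau<b^2$, and put $\Theta=1-u_b^2$. Since $b<1/2$, we have $\Theta>3b^2$. Take $\eta$ small in terms of $\tau$ and $\Theta-3b^2$.

Call a non-boundary row *central* if $|u_i-u_b|\le\eta$. There are $N^{\Theta+O(\eta)}$ central rows in expectation. By Markov's inequality, w.h.p. they carry all but $o(1)$ of $\|\hat\phi\|^2$. On these rows define

$$f_i=\frac{\phi(y_i)}{\|\phi\|},\qquad c_{ij}=N^{b(u_i+g_{ij})-U-b^2},\qquad e_{ij}=\mathbf 1\{g_{ij}>2b+\eta\},\qquad\bar c_{ij}=(1-e_{ij})c_{ij}.$$

The vector $(c_{ij})_i$ is a multiple of the central part of $K_j$. Since $U=bu_b+\Theta/2$,
$$f_i=N^{-\Theta/2+O(\eta)},\qquad c_{ij}=N^{-\Theta/2+bg_{ij}-b^2+O(\eta)}.$$

Condition on the sources. For $j\ne k$, the table lists five sums over central rows, with factors $N^{O(\eta)}$ omitted. The first mean comes from the density of $g$ near $2b$. The others come from (10) and $e_{ik}\le N^{2b(g_{ik}-2b)}$.

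| Sum | Mean | Bound for all $j\ne k$ |
|---|---|---|
| $\sum_i\bar c_{ij}^2$ | $\ge1$ | $\ge1$ |
| $\sum_i\bar c_{ij}\bar c_{ik}$ | $\le N^{-b^2}$ | $\le N^{-b^2}$ |
| $\sum_i\bar c_{ij}^2e_{ik}$ | $\le N^{-2b^2}$ | $\le N^{-b^2}$ |
| $\sum_if_i\bar c_{ij}$ | $\le N^{-b^2/2}$ | $\le N^{-b^2/2}$ |
| $\sum_if_i^2e_{ik}$ | $\le N^{-2b^2}$ | $\le N^{-b^2}$ |

Each sum has independent nonnegative terms of size at most $N^{-\Theta+2b^2+O(\eta)}\le N^{-b^2}$. By Bernstein's inequality, it differs from its mean by at most half that mean plus $L^2N^{-b^2}$, except with probability $e^{-\Omega(L^2)}$. A union bound over $j,k$ proves the last column.

Now take any $J$ with $|J|\le N^{b^2-\tau}$. Keep only the central rows with $e_{ik}=0$ for all $k\in J$. On these rows, $c_{ij}=\bar c_{ij}$ for $j\in J$.

By the first and third bounds, the Gram matrix of the restricted columns has diagonal at least
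$$N^{-O(\eta)}-N^{-\tau+O(\eta)}.$$
By the second, its off-diagonal row sums are at most $N^{-\tau+O(\eta)}$. By Gershgorin's theorem, its least eigenvalue is at least $N^{-O(\eta)}$.

By the fifth bound, the restriction of $f$ has length $1-o(1)$. By the fourth, its projection onto the restricted columns has squared length at most $|J|N^{-b^2+O(\eta)}=o(1)$.

Deleting rows cannot increase a residual. So $\hat\phi$ is at distance $1-o(1)$ from the span of $K_J$, uniformly in $J$. Since $K\hat\chi=\|K\|(\hat\phi+o(1))$, every $P$ satisfies
$$\|K-K_JP\|\ge\|(K-K_JP)\hat\chi\|\ge(1-o(1))\|K\|.\qquad∎$$

### 5.6. Proof of Theorem 3.2

**The general bound.** Fix $k$ and a small $\eta>0$. Let $S$ consist of the $k$ longest columns of $Q$ and the $k$ largest entries of $H$. Then $S$ has at most $2k$ nonzero columns. For $b\le b_\star-\eta$, both $Q$ and $H$ are negligible. For larger $b$, we use $X_k,Y_k\le1$ in Theorem 5.5. Thus, for all $b$ at once,

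$$\|K-A-S\|\le(\Delta_k+o(1))\|K\|,\qquad\Delta_k=X_{k+1}^{b_\star-\eta}+Y_{k+1}^{b_\star-\eta}.\tag{12}$$

The rank of $A+S$ is at most $2k+1$. So $R_\epsilon>2k+1$ forces one term of $\Delta_k$ to be at least $\epsilon/2-o(1)$. Apply (6), use $\gamma<1$, and let $\eta\to0$.

If $b_Q<b_H$, the lower bound follows from part 2 of Theorem 3.1 by letting $b$ decrease to $b_Q$.

**The limit law.** Let $b_H<b_Q$. Then $Q$ is negligible at every bandwidth. Since $A$ has rank at most one, for fixed $k\ge1$ and all $b$,
$$\sigma_{k+1}(K)\le\left(Y_k^{b_H-\eta}+o(1)\right)\|K\|.$$

The ratio $\|B\|/\|H\|$ is continuous in $b$. W.h.p. it exceeds one at $b_H-\eta$ and is less than one at $b_H+\eta$. Choose $b$ between these values at which it equals one.

The vectors $\hat\phi$ and $\hat\chi$ have squared length at most $N^{-2\delta}$ on the rows and columns occupied by $H$. Setting these rows and columns of $A$ to zero changes $A$ by $o(\|A\|)$, and it makes $A+H$ a direct sum. At this bandwidth, therefore, $\|K\|=(1+o(1))\|H\|$ and
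$$\sigma_{k+1}(K)=\left(Y_k^b+o(1)\right)\|K\|\ge\left(Y_k^{b_H+\eta}-o(1)\right)\|K\|.$$

Apply (6) to both bounds and let $\eta\to0$. We obtain
$$\mathbb P\{R_\epsilon>k\}\to\left(1-\epsilon^{2\gamma/b_H}\right)^{k-1},\qquad\frac{2\gamma}{b_H}=\frac4{3-\sqrt3}=2+\frac2{\sqrt3}.\qquad∎$$

### 5.7. Proof of Theorem 3.3

The lower bound on $\max_hk_\epsilon$ follows from part 1 of Theorem 3.1 by letting $b$ increase to $b_\star$.

For the upper bounds we use (12). By (6), a large fixed $k$ makes $\Delta_k<\epsilon/3$ with limiting probability as close to one as we wish. We always keep exactly the at most $2k$ columns of $K$ on which $S$ is nonzero.

If $b\ge b_\star+\eta$, then $A$ is negligible, and we replace the other columns by zero.

If $b<b_\star+\eta$, we replace each other column $K_j$ by $\hat\chi_jw$, with $w$ from (11). Since $\|S\hat\chi\|=o(\|K\|)$, we have $\|A\hat\chi-w\|\le(\Delta_k+o(1))\|K\|$. The total error is at most $(2\Delta_k+o(1))\|K\|$. Hence
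$$\max_hk_\epsilon\le2k+\left\lceil N^{(b_\star+\eta)^2+3\eta}\right\rceil,$$
and $\eta$ is arbitrary.

For $k'_\epsilon$, we replace the other columns by those of $A$. Up to relative error $o(1)$, these are multiples of the potential in Lemma 5.4. By (12), $\max_hk'_\epsilon\le2k$. The last sentence of Lemma 5.4 gives the claim about a point source. ∎

### 5.8. Proof of Theorem 3.4

Here we use $K$ without rescaling. By the chi-square tail bounds, w.h.p. all squared norms lie in $[c_0d,C_0d]$, for constants $0<c_0<C_0$. Condition on this event and on the $(n+1)$st smallest norm, and define $\mu,\nu$ accordingly. Fix $t>0$ so small that the kernel lies in $[N^{-a/20},1]$ on their supports.

Let $\sigma\ge N^{-a/20}$ be the norm of the kernel operator from $L^2(\nu)$ to $L^2(\mu)$. Lemma 5.3 gives
$$\|K\|=O\left(\sqrt{mn}\,\sigma+\sqrt N L\right)=O\left(\sqrt{mn}\,\sigma\right).$$
The boundary row has length at most $\sqrt n$ and does not affect this bound.

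Since $\lambda_\ell\le\lambda_0$, the norm $\sigma$ is attained by nonnegative radial unit functions $\phi,\chi$. The singular value equations bound both by $1/\sigma$. The functions
$$f_k(y)=\sqrt d\,\phi(y)\frac{y^{(k)}}{\|y\|},\qquad g_k(x)=\sqrt d\,\chi(x)\frac{x^{(k)}}{\|x\|}\qquad(k\le d),$$
where superscripts denote coordinates, form two orthonormal families. The matrix of the operator between them is $\sigma'I_d$. By (2), $\sigma'\ge\sigma\,tc_0/(1+tc_0)$.

Now replace the integrals in this matrix and in the two Gram matrices by sample averages, omitting the boundary target. Each integrand is bounded by $dN^{a/10}$, so each average has standard deviation $O(dN^{a/10}n^{-1/2})$. Since $d=O(L)$, all three matrices change by $o(\sigma)$ in norm w.h.p. Therefore
$$\sigma_d(K)\ge(1-o(1))\sqrt{mn}\,\sigma',$$
which is at least a fixed multiple of $\|K\|$. ∎
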